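\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,csquotes,parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\softplus}{softplus}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}

\title{Universality of Single-Layer Mamba with Trainable Sampling Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Erichson proved that single-layer S4D models are universal approximators and that single-layer Mamba (S6) models are not, assuming that all sampling intervals are frozen at one constant. We remove this assumption and determine exactly which continuous functions their S6 model can approximate. The model is universal on the domain that they studied, while on signed inputs it has a symmetry that no choice of parameters can break. We then measure the cost of universality for sequences of length $L$. Whatever the decoder, S6 needs $L-O(\log L/\log\log L)$ distinct time scales, and $L-1$ suffice with an MLP decoder. With input-independent sampling intervals, the least state dimension is exactly $L-2$ for S6 and $\lceil L/4\rceil$ for S4D. Input-dependent intervals remove this growth. For every $L$, one state per channel gives uniform approximation after a positional shift. With Mamba's channel-specific state matrices, two states give $\mathrm{L}^p$ approximation without any shift.
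\end{abstract}

\section{Introduction}

A state space layer passes each channel of a sequence through a small linear recurrence. In S4D~\cite{s4d}, every channel has its own input and output matrices. In the S6 unit of Mamba~\cite{mamba}, the channels share these matrices, which are computed from the current token. An S6 channel does keep its own sampling interval $\Delta$, which also depends on the token and sets the speed at which the channel forgets.

Yu and Erichson~\cite[Theorem~1]{ye} showed that this sharing has a price: one S4D layer followed by an activation approximates every continuous function, and one S6 layer does not. Their proof sets all sampling intervals to the same constant, so that all S6 channels compute multiples of a single quadratic form. As they point out, Mamba is not used in this way. This leaves a basic question open:

\begin{displayquote}
\emph{What can one Mamba layer approximate when its sampling intervals are free?}
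\end{displayquote}

We answer this question for their architecture. The answer has three parts:

\begin{itemize}
\item \textbf{Approximable Functions.} A single S6 layer loses all information when the last token is zero, and it cannot see the order of two adjacent earlier tokens $a$ and $-a$. These are its only obstructions. In particular, it is universal on the domain used in~\cite{ye} (see Theorem~\ref{thm.closure}).

\item \textbf{Time Scales.} Universality requires almost one distinct sampling bias per token. Neither more states nor a stronger decoder can make up for a shortage (see Theorem~\ref{thm.scales}).

\item \textbf{State Dimension.} If $\Delta$ ignores the input, the number of states per channel must grow linearly with the sequence length (see Theorem~\ref{thm.states}). If $\Delta$ depends on the input, there are natural settings in which one or two states suffice for every length (see Theorem~\ref{thm.selective}).
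\end{itemize}

\textbf{Contributions.} These results improve~\cite[Theorem~1]{ye} in three ways.

\begin{enumerate}[leftmargin=*]
\item We drop its hypothesis on $\Delta$ and identify the closure of the S6 model class on every compact set of inputs.

\item We strengthen both of its halves. The negative half is extended from one constant interval to $L-o(L)$ input-dependent ones and to arbitrary decoders, where this count is asymptotically optimal. The positive half, in which the state dimension depended on the target and the accuracy, now holds with the exact minimal state dimension.

\item We prove a separation in the opposite direction: a selective layer needs only a constant number of states per channel in settings where S4D needs $\Omega(L)$.
\end{enumerate}

Appendix~\ref{app.related} discusses earlier work and the sources of our techniques. The proofs are in Appendices~\ref{app.closure} to~\ref{app.states}.

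\section{The single-layer S4D and S6 models}

We use the setting of~\cite{ye}, with subscripts for positions and superscripts for channels. A unit $\Gamma$ maps $\bu_1,\dots,\bu_L\in\R^d$ to $\mathbf y_1,\dots,\mathbf y_L\in\R^d$. Each channel has a state of dimension $n$ that starts at zero. The S6 unit is
\begin{equation}\label{eq.S6}
\begin{aligned}
\mathbf x^{(i)}_k&=e^{\Delta_k^{(i)}\bA}\mathbf x^{(i)}_{k-1}+\bA^{-1}\big(e^{\Delta_k^{(i)}\bA}-\bI\big)\bB\bu_k\,\bu_k^{(i)},\\
\mathbf y_k^{(i)}&=\bu_k^\top\bC\,\mathbf x_k^{(i)},\qquad \Delta_k^{(i)}=\softplus\big(\mathbf w^\top\bu_k+b^{(i)}\big),
\end{aligned}
\end{equation}
where $\softplus(x)=\log(1+e^x)$, $\bA\in\R^{n\times n}$ is invertible, $\bB\in\R^{n\times d}$, $\bC\in\R^{d\times n}$, $\mathbf w\in\R^d$, and $b^{(i)}\in\R$. As in~\cite{ye}, the channels share $\bA$ unless we say otherwise. The original Mamba~\cite[Algorithm~2]{mamba} gives each channel its own diagonal matrix $\bA^{(i)}$. We call this variant \emph{untied} and require its diagonal entries to be negative. All of our S6 constructions use diagonal matrices with negative entries.

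The S4D unit is
\begin{equation}\label{eq.S4D}
\mathbf x^{(i)}_k=e^{\Delta^{(i)}\bA}\mathbf x^{(i)}_{k-1}+\bA^{-1}\big(e^{\Delta^{(i)}\bA}-\bI\big)\bB^{(i)}\bu_k^{(i)},\qquad \mathbf y_k^{(i)}=\operatorname{Re}\big(\bC^{(i)}\mathbf x_k^{(i)}\big),
\end{equation}
where $\bA\in\C^{n\times n}$ is diagonal and invertible, $\bB^{(i)}\in\C^{n\times1}$, $\bC^{(i)}\in\C^{1\times n}$, and $\Delta^{(i)}>0$.

A \emph{model} is a function of a scalar sequence $u=(u_1,\dots,u_L)$ of the form
\begin{equation}\label{eq.model}
\tilde G(u)=\mathbf N\,\sigma\big(\Gamma(\bM u_1,\dots,\bM u_L)_L+\boldsymbol\theta\big),\qquad \bM,\boldsymbol\theta\in\R^{d},\quad \mathbf N\in\R^{1\times d}.
\end{equation}
Throughout, $L\ge3$, and $\sigma$ is any continuous non-polynomial function, applied entrywise. A class of models is \emph{universal} on a compact set $K$ if it is dense in $C(K)$, with the width $d$ unrestricted. The domain of the negative result in~\cite{ye} is
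\[
Q=[0,1]^{L-1}\times\{1\}.
\]
In an S6 model, the token enters $\Delta$ only through the product $\omega u_k$, where $\omega=\mathbf w^\top\bM$. We call the model \emph{non-selective} if $\omega=0$. Its input and output matrices still depend on the token in that case.

\section{A single-layer Mamba is universal up to two obstructions}\label{sec.closure}

Call two inputs $u,u'\in\R^L$ \emph{indistinguishable} if $u_L=u_L'=0$, or if $u'$ arises from $u$ by finitely many swaps
\[
(\dots,a,-a,\dots,u_L)\longmapsto(\dots,-a,a,\dots,u_L)
\]
of adjacent entries among the first $L-1$ positions. The first obstruction was noted in~\cite{ye}. The second appears because the tokens $a$ and $-a$ pull the state toward the same equilibrium, so their updates commute.

\begin{thm}\label{thm.closure}
A single S6 layer approximates exactly the functions that respect indistinguishability. More precisely, the following statements hold:
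\begin{enumerate}[leftmargin=*]
\item Let $K\subset\R^L$ be compact. A function $G\in C(K)$ is a uniform limit of S6 models if and only if $G(u)=G(u')$ for all indistinguishable $u,u'\in K$. In particular, S6 models are universal on $Q$, and they are not universal on $[-1,1]^{L-1}\times\{1\}$.

\item On $Q$, the $d$ channels of a non-selective S6 unit with $n=dL$ can output any $d$ linear forms in $(u_1^2,\dots,u_L^2)$. Hence, every one-hidden-layer network of width $d$ in these variables is exactly an S6 model of width $d$.
\end{enumerate}
In both constructions, one can take $\bA=-\diag(1,\dots,n)$ and $\bM=(1,\dots,1)^\top$.
\end{thm}

This does not contradict~\cite[Theorem~1]{ye}, but it shows that the frozen interval is essential there. All channels sample one continuous-time response. With different biases, they sample it at different times, where its values can be prescribed independently. Sharing $\bB$ and $\bC$ therefore costs no width on $Q$ once $n$ is large. Both obstructions also disappear if a constant is added to the tokens to make them positive. Thus, with an affine encoder, one S6 layer is universal on every compact subset of $\R^L$.

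\section{Mambas need many time scales}\label{sec.scales}

Let $h$ be the number of distinct values among $b^{(1)},\dots,b^{(d)}$. We call it the number of \emph{time scales}. The negative result of~\cite{ye} is the case $h=1$ and $\omega=0$. We now allow any $\omega$, and we replace the map $\mathbf y\mapsto\mathbf N\sigma(\mathbf y+\boldsymbol\theta)$ by an arbitrary decoder. Define
\[
h_L=\max\Big\{2,\ \max_{1\le q\le L-2}\min(q!,\,L-1-q)\Big\}=L-O\Big(\frac{\log L}{\log\log L}\Big).
\]

\begin{thm}\label{thm.scales}
An S6 unit needs nearly as many time scales as there are tokens. More precisely, consider the maps $\tilde G(u)=\varrho(\Gamma_{\mathrm{S6}}(\bM u_1,\dots,\bM u_L)_L)$.
\begin{enumerate}[leftmargin=*]
\item There is a continuous $G:Q\to[0,1]$ such that for all $d$ and $n$, all parameters with $h<h_L$, and every function $\varrho:\R^d\to\R$, we have
\[
|\tilde G(u)-G(u)|\ge\tfrac12\qquad\text{for some }u\in Q.
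\]
\item With $d=h=L-1$ and $\varrho$ ranging over one-hidden-layer networks, these maps are dense in $C(Q)$.
\end{enumerate}
\end{thm}

The error in the first part is the largest possible, since the constant $1/2$ attains it. At the \texttt{Path-X} length $L=16384$, the least number of time scales lies between $16375$ and $16383$. The same proof covers untied units if $h$ counts the distinct pairs $(\bA^{(i)},b^{(i)})$.

\section{Non-selective units need large states}\label{sec.states}

In Theorem~\ref{thm.closure} and in the S4D construction of~\cite{ye}, the state dimension grows with the accuracy. In practice, $n$ is fixed and only $d$ is large. We next find the values of $n$ for which width alone gives universality.

\begin{thm}\label{thm.states}
Without input-dependent sampling intervals, the state dimension must be linear in $L$. More precisely, fix $n\ge1$.
\begin{enumerate}[leftmargin=*]
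\item Non-selective S6 models are universal on $Q$ if and only if $n\ge L-2$. Non-selective untied S6 models are not universal on $Q$ if $2n<L-1$.
\item S4D models are universal on $[0,1]^L$ if and only if $4n\ge L$. If all $\Delta^{(i)}$ are frozen at one constant, they are universal if and only if $2n\ge L$.
\end{enumerate}
Each positive statement holds with one stable matrix $\bA$ for all targets. Each negative statement also holds in the $\mathrm L^1$ norm, and after the factors $[0,1]$ are replaced by any nondegenerate compact subintervals.
\end{thm}

Each channel of these models applies $\sigma$ to a linear form in $u$ or in its squares, and the thresholds count the degrees of freedom of that form. The lower bounds allow every parameter, including $\bA$, to depend on the target and the accuracy.

\section{Selective units need only one or two states}\label{sec.selective}

The counting argument breaks down as soon as $\omega\neq0$. Let $Q^\circ$ be the set of inputs in $Q$ whose $L$ entries are positive and pairwise distinct. It has full Lebesgue measure in $Q$.

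\begin{thm}\label{thm.selective}
Input-dependent sampling intervals make a constant state dimension sufficient. More precisely, for every $L\ge3$ and every fixed $\omega\ne0$, the following statements hold:
\begin{enumerate}[leftmargin=*]
\item Let $n=1$ and $\bA=-\alpha$, where $\alpha>0$ is any irrational number. For any pairwise disjoint compact intervals $I_1,\dots,I_{L-1}\subset[0,1)$, the S6 models are universal on $I_1\times\dots\times I_{L-1}\times\{1\}$.
\item Let $n=2$. The untied S6 models are dense in $\mathrm L^p(Q)$ for every $1\le p<\infty$, and they are universal on every compact subset of $Q^\circ$.
\end{enumerate}
\end{thm}

The positional shift $u_k\mapsto(u_k+2k-2)/(2L)$, applied for $k<L$, maps $Q$ onto a box of the kind in the first part. After this shift, one real state per channel approximates all of $C(Q)$. By Theorem~\ref{thm.states}, the same model with $\omega=0$ needs $L-2$ states. The second part needs no positional information, and setting $\omega=0$ there raises the requirement from $2$ to at least $(L-1)/2$. In both cases, the whole gap is due to the input dependence of $\Delta$.

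Theorem~\ref{thm.selective} concerns the number of states per channel. It gives no bound on the width or on the size of the weights, and so it does not say that the total memory $dn$ is small.

\section{Conclusion}

We characterized the functions that a single S6 layer can approximate and bounded the time scales and states that it needs. The non-universality of Mamba on $Q$ is caused by a shortage of time scales. Once these are free, selectivity can replace a state dimension that would otherwise grow with the sequence. Our results concern scalar tokens and the zero-order hold rule~\eqref{eq.S6}, and they make no claim about training. We leave three questions open: whether a bounded $n$ gives uniform approximation on all of $Q$ without a positional shift, whether $h_L$ can be replaced by $L-1$, and whether a bounded number of time scales suffices for the decoder in~\eqref{eq.model}.

\appendix

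\section{Related works}\label{app.related}

\textbf{Universality of Time-Invariant Models.} Wang and Xue~\cite{wang} proved universality for stacks of linear recurrences and nonlinearities. Orvieto et al.~\cite{orvieto} showed that one linear recurrence with $L$ states stores a scalar sequence without loss, after which an MLP can decode it. The second part of Theorem~\ref{thm.scales} carries their idea over to S6. The architecture~\eqref{eq.model} is more restrictive, because the channels are not mixed before the activation. It comes from Yu and Erichson~\cite{ye}, whose work is the closest to ours. They recover universality at a frozen $\Delta$ by adding blocks or channel-specific input biases to S6, whereas we leave the unit unchanged.

\textbf{Expressiveness of Selective Models.} Muca Cirone et al.~\cite{cirone} describe what continuous-time selective models express with a linear readout. In that setting, diagonal transitions are weaker than dense ones, and depth closes the gap. Cohen-Karlik et al.~\cite{cohen} represent polynomials with four layers of a simplified Mamba. Huang et al.~\cite{huang} combine an input-dependent $\Delta$ with positional encodings to realize projections onto Haar wavelets. Recent lower bounds concern state tracking~\cite{shak} and finite-precision multi-layer models~\cite{zubic}. We know of no earlier description of the closure of the class~\eqref{eq.model}, and of no universality theorem for it with a state dimension independent of $L$.

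\textbf{Ridge Functions.} Vostrecov and Kreines~\cite{vk} found the density criterion for ridge functions with restricted directions; see also~\cite{lp}. Lemma~\ref{lem.ridge} is a version of their annihilation argument that is uniform over the set of directions.

\textbf{Other Techniques.} Wagstaff et al.~\cite{wagstaff} used the Borsuk--Ulam theorem to bound the latent dimension of networks on sets. Our main target in Theorem~\ref{thm.scales} is a continuous form of the index function from communication complexity, and the case $h=1$ is in the spirit of Arnold~\cite{arnold}. Fefferman~\cite{fefferman} used the complex singularities of an activation to identify a network; we use those of softplus to prove density. Lemma~\ref{lem.factorial} rests on the classical independence of dissimilar hypergeometric terms~\cite{pwz}, whose short proof we repeat.

\section{Proof of the closure result}\label{app.closure}

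We use the following theorem from~\cite{llps} throughout: if $\sigma$ is continuous and not a polynomial, then the functions $x\mapsto\sigma(p\cdot x+\theta)$ span a dense subspace of $C(X)$ for every compact $X\subset\R^D$.

\subsection{A closed form for the S6 output}

It is convenient to read the input backward. Set $s_k=u_{L+1-k}$ for $1\le k\le L$, and let
\[
s_{L+1}=0,\qquad c_k=s_k^2-s_{k+1}^2,\qquad \Delta_k=\softplus(\omega s_k+b),\qquad T_k=\sum_{j=1}^k\Delta_j,\qquad T_0=0.
\]
We identify $u$ with $s$. Since $s_k^2=c_k+\dots+c_L$, the vector $c$ determines $s$ on $Q$. On $Q$, we also have $s_1=1$, $\sum_kc_k=1$, and $|c_k|\le1$.

\begin{lem}\label{lem.form}
Let $\bM=(m_1,\dots,m_d)^\top$ and $F(T)=\bM^\top\bC\bA^{-1}(e^{T\bA}-\bI)\bB\bM$. The last output of channel $i$ is $m_i\Phi_{b^{(i)}}(s)$, where
\begin{equation}\label{eq.form}
\Phi_b(s)=s_1\sum_{k=1}^Ls_k^2\big(F(T_k)-F(T_{k-1})\big)=s_1\sum_{k=1}^Lc_kF(T_k).
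\end{equation}
In an untied unit, the same holds with $\bA^{(i)}$ in place of $\bA$.
\end{lem}

\begin{proof}
The token $s_k$ adds $m_is_k^2\bA^{-1}(e^{\Delta_k\bA}-\bI)\bB\bM$ to the state. The later tokens multiply this vector by $e^{T_{k-1}\bA}$, and the readout multiplies it by $s_1\bM^\top\bC$. This gives the first formula. The second follows by summation by parts, since $F(0)=0$.
\end{proof}

If $\bA=-\diag(\alpha_1,\dots,\alpha_n)$, then
\begin{equation}\label{eq.F}
F(T)=\sum_{\ell=1}^n\frac{\gamma_\ell}{\alpha_\ell}\big(1-e^{-\alpha_\ell T}\big),\qquad\gamma_\ell=(\bM^\top\bC)_\ell\,(\bB\bM)_\ell.
\end{equation}
For any $\bM\ne0$, we can choose $\bB$, $\bC$, and $\mathbf w$ to give $\gamma$ and $\omega$ any prescribed values.

\begin{lem}\label{lem.span}
Fix $\gamma$ and $\omega$, and fix a diagonal $\bA$ unless the unit is untied. On any compact set, the closure of the resulting models is a linear space. It contains $f\circ\Phi_b$ for every continuous $f$ and every $b$ and, in the untied case, for every choice of $\alpha_1,\dots,\alpha_n>0$.
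\end{lem}

\begin{proof}
The models are exactly the finite linear combinations of the functions $\sigma(m\Phi_b+\theta)$, since we can always add an unused channel to make $\bM\neq0$. Now apply~\cite{llps} with $D=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.closure}}

We first find $2L$ functions that detect exactly whether two inputs are indistinguishable. Let $S_k=s_1+\dots+s_k$ and
\[
\Xi(s)=\big(s_1c_k,\ s_1c_kS_k\big)_{k=1}^L\in\R^{2L}.
\]

\begin{lem}\label{lem.fibers}
If $\Xi(s)=\Xi(s')$, then $s$ and $s'$ are indistinguishable.
\end{lem}

\begin{proof}
Since $\sum_ks_1c_k=s_1^3$, we have $s_1=s_1'$. If this number is zero, we are done. Otherwise $c=c'$, so $|s_k|=|s'_k|$ for all $k$. Moreover, $S_k=S'_k$ whenever $c_k\ne0$.

Split $\{1,\dots,L\}$ into maximal runs of consecutive indices on which $|s_k|$ is constant. The last index $k$ of a run has $c_k\ne0$, unless the run is a final run of zeros. Hence, $s$ and $s'$ have the same sum on every run, and so their entries on each run agree up to order. On the first run, this remains true after the common entry $s_1$ is removed. We can therefore turn $s$ into $s'$ by adjacent transpositions that stay inside runs and avoid the index $1$. Each of them either does nothing or swaps a pair $(a,-a)$.
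\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.closure}]
Take $\bM=(1,\dots,1)^\top$ and $\bA=-\diag(1,\dots,n)$. By~\eqref{eq.F}, $F$ can be any polynomial in $e^{-T}$ of degree at most $n$ with $F(0)=0$. Given $d$, choose $\delta_1,\dots,\delta_d>0$ so that the $dL$ numbers $k\delta_i$ are distinct, and choose $b^{(i)}$ with $\softplus(b^{(i)})=\delta_i$. We begin with the second statement.

\textbf{Proof of Part II.} Write the $i$th linear form as $\sum_kp_{ik}c_k$. By Lagrange interpolation, there is a polynomial $F_0$ in $e^{-T}$ of degree at most $dL$ with
\begin{equation}\label{eq.interp}
F_0(0)=0,\qquad F_0(k\delta_i)=p_{ik}.
\end{equation}
Set $F=F_0$ and $\omega=0$. Then $T_k=k\delta_i$ in channel $i$, and by~\eqref{eq.form}, this channel outputs $\sum_kp_{ik}c_k$ on $Q$.

\textbf{Proof of Part I.} For necessity, consider arbitrary parameters. If $s_1=0$, then $\Phi_b=0$. If $k\ge2$ and $s_{k+1}=-s_k$, then swapping these entries preserves $s_1$, $c$, and every $T_j$ with $j\ne k$. Since $c_k=0$, it preserves $\Phi_b$. Thus all models, and all their limits, agree on indistinguishable inputs.

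For sufficiency, Lemma~\ref{lem.fibers} gives $G=H\circ\Xi$ for some function $H$ on $\Xi(K)$. This function is continuous because $K$ is compact. Given $\epsilon>0$, the theorem of~\cite{llps} then provides a function
\begin{equation}\label{eq.mlp}
\sum_{i=1}^dv_i\,\sigma\Big(s_1\sum_{k=1}^Lc_k(p_{ik}+q_{ik}S_k)+\theta_i\Big)
\end{equation}
within $\epsilon$ of $G$ on $K$. Let $g_i=\softplus'(b^{(i)})>0$. In channel $i$, uniformly on $K$,
\[
T_k=k\delta_i+\omega g_iS_k+O(\omega^2),\qquad\omega\to0.
\]
Let $F_0$ satisfy~\eqref{eq.interp}. By Hermite interpolation, there is a polynomial $F_1$ in $e^{-T}$ of degree at most $2dL$ with
\[
F_1(0)=0,\qquad F_1(k\delta_i)=0,\qquad F_1'(k\delta_i)=q_{ik}/g_i.
\]
Set $n=2dL$ and $F=F_0+\omega^{-1}F_1$. Then $F(T_k)=p_{ik}+q_{ik}S_k+O(\omega)$ in channel $i$. By~\eqref{eq.form}, the model with $\mathbf N=(v_i)$ and $\boldsymbol\theta=(\theta_i)$ converges uniformly to~\eqref{eq.mlp} as $\omega\to0$.

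Finally, $Q$ contains no two distinct indistinguishable inputs, while $[-1,1]^{L-1}\times\{1\}$ does because $L\ge3$.
\end{proof}

\section{Proof of the time scale result}\label{app.scales}

By Lemma~\ref{lem.form}, channels with the same bias are multiples of one function. Hence, $\tilde G$ factors through the continuous map $\Phi=(\Phi_{b_1},\dots,\Phi_{b_h})$, where $b_1,\dots,b_h$ are the distinct biases. For the lower bound, it is enough to find two inputs at which $\Phi$ agrees and $G$ differs by $1$.

\begin{proof}[Proof of Theorem~\ref{thm.scales}]
\textbf{Proof of Part I.} We treat the two terms in the definition of $h_L$ in turn.

\textbf{Case I: $h<p=\min(q!,L-1-q)$.} Write $y=(s_2,\dots,s_{q+1})$ and $z=(s_{q+2},\dots,s_{q+p+1})$. Let $y^1,\dots,y^p$ be distinct rearrangements of $(1/q,2/q,\dots,1)$, and define
\[
G(s)=\sum_{j=1}^pz_j\max\big(0,\,1-2q\|y-y^j\|_\infty\big).
\]
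The points $y^j$ are at distance at least $1/q$ from each other, so at most one term is nonzero. Thus $0\le G\le1$, and $G=z_j$ when $y=y^j$.

Set any remaining entries of $s$ to zero. In the first sum in~\eqref{eq.form}, the terms with $k\le q+1$ do not involve $z$. The terms with $k\ge q+2$ involve $y$ only through $T_{q+1}$, which is symmetric in $y$. Hence, there are vectors $v_j\in\R^h$ and one continuous map $\Psi:[0,1]^p\to\R^h$ such that
\[
\Phi(y^j,z)=v_j+\Psi(z),\qquad1\le j\le p.
\]
The Borsuk--Ulam theorem states that a continuous map from the sphere $S^{p-1}$ to $\R^h$, with $h\le p-1$, identifies two antipodal points. Applied to the boundary of the cube, it gives $z\in\partial[0,1]^p$ with $\Psi(z)=\Psi(\mathbf 1-z)$. Some coordinate $z_j$ is $0$ or $1$. The inputs $(y^j,z)$ and $(y^j,\mathbf 1-z)$ are the required pair.

\textbf{Case II: $h=1$.} Write $\Phi(x,y)$ for the value at $s=(1,x,y,0,\dots,0)$. By~\eqref{eq.form},
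\[
\Phi(x,y)=f_0+(x^2-y^2)f(x)+y^2g(x,y),
\]
where $f_0=F(T_1)$, $f(x)=F(T_2)-f_0$, and $g(x,y)=F(T_3)-f_0$. Since $g$ is symmetric, substitution shows that
\[
x^2\Phi(x,y)+(x^2-y^2)\Phi(0,0)=y^2\Phi(y,x)+(x^2-y^2)\big(\Phi(x,0)+\Phi(y,0)\big).
\]
At $(x,y)=(\frac23,\frac13)$, this becomes
\begin{equation}\label{eq.five}
\tfrac47\Phi(\tfrac23,\tfrac13)+\tfrac37\Phi(0,0)=\tfrac17\Phi(\tfrac13,\tfrac23)+\tfrac37\Phi(\tfrac23,0)+\tfrac37\Phi(\tfrac13,0).
\end{equation}
Let $X_1$ be the polygonal path through $(0,0)$, $(0,1)$, $(\frac23,1)$, $(\frac23,\frac13)$, and let $X_0$ be the polygonal path through $(\frac23,0)$, $(\frac13,0)$, $(\frac13,\frac23)$. Their distance is $1/3$. Therefore,
\[
G(s)=\min\big(1,\,3\operatorname{dist}((s_2,s_3),X_0)\big)
\]
equals $0$ on $X_0$ and $1$ on $X_1$. The sets $\Phi(X_1)$ and $\Phi(X_0)$ are intervals, so they contain the left and right sides of~\eqref{eq.five}, respectively. They thus intersect, which gives the required pair.

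\textbf{Proof of Part II.} By the second part of Theorem~\ref{thm.closure}, we can let channel $i$ output $u_i^2$ for $1\le i\le L-1$. By~\cite{llps}, we can then choose $\varrho$ to approximate $x\mapsto G(\sqrt{x_1},\dots,\sqrt{x_{L-1}},1)$.
\end{proof}

\section{Proofs of the state dimension results}\label{app.states}

\subsection{Proof of Theorem~\ref{thm.states}}

The upper bounds use the criterion of~\cite{vk,lp}: if no nonzero homogeneous polynomial vanishes on $\Omega\subset\R^D$, then the functions $f(\kappa\cdot x)$, with $f$ continuous and $\kappa\in\Omega$, span a dense subspace of $C(X)$ for every compact $X$. For the lower bounds, the directions may change with the model, so we need a uniform converse.

\begin{lem}\label{lem.ridge}
Let $X\subset\R^D$ be a compact box, let $\phi\ne0$ be a real smooth function supported in its interior, and let $k\ge1$. There is an $\epsilon>0$ such that
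\[
\Big\|\phi-\sum_{i=1}^df_i(\kappa_i\cdot x)\Big\|_{\mathrm L^1(X)}\ge\epsilon
\]
whenever the $f_i$ are continuous and the lines $\R\kappa_1,\dots,\R\kappa_d$ lie in the image of some polynomial map $\Pi:\R^{D-1}\to\R^D$ of degree at most $k$.
\end{lem}

\begin{proof}
Fix $N$ with $\binom{N+D}{D}>(Nk+1)^{D-1}$. By counting dimensions, there is a nonzero real polynomial $P$ of degree at most $N$ with $P\circ\Pi=0$. Since $P$ vanishes on $\R\kappa_i$, all its homogeneous components vanish at $\kappa_i$. Thus $P(\partial)f(\kappa_i\cdot x)=0$ for smooth $f$.

Let $\psi=P(-\partial)P(\partial)\phi$. Integration by parts shows that $\psi$ is orthogonal to $f(\kappa_i\cdot x)$ for smooth $f$, and hence for continuous $f$. It also gives $\int\phi\psi=\|P(\partial)\phi\|_2^2$. The error is therefore at least
\[
\|P(\partial)\phi\|_2^2\,\big/\,\|P(-\partial)P(\partial)\phi\|_\infty.
\]
Both norms are positive, as the Fourier transform shows. The ratio is continuous in $P$ and invariant under scaling, so it has a positive minimum over all nonzero $P$ of degree at most $N$.
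\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.states}]
We use the following fact twice. If $a_1,\dots,a_j\in\C$ are linearly independent over $\mathbb Q$, then no nonzero polynomial vanishes at $(e^{a_1\Delta},\dots,e^{a_j\Delta})$ for all $\Delta>0$. Indeed, distinct monomials give distinct exponentials in $\Delta$, and these are linearly independent.

\textbf{Proof of Part I.} Let $D=L-1$ and $x=(s_2^2,\dots,s_L^2)$. If $\omega=0$, then $\Phi_b$ is a constant plus $\kappa\cdot x$, where $\Delta=\softplus(b)$ and
\[
\kappa_k=\bM^\top\bC\bA^{-1}e^{(k-1)\Delta\bA}(e^{\Delta\bA}-\bI)\bB\bM,\qquad2\le k\le L.
\]
By the Cayley--Hamilton theorem, $e^{\Delta\bA}=\sum_{j=0}^{n-1}z_j\bA^j$ for some real $z_j$. So, within one model, all directions $\kappa$ are values of a single polynomial map in $n$ variables of degree at most $L$. One more variable accounts for scaling. Lemma~\ref{lem.ridge} thus applies if $n+1\le D-1$, that is, if $n<L-2$.

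In the untied case, $\kappa_k=\sum_{\ell=1}^ng_\ell\lambda_\ell^{k-2}$ with real $g_\ell$ and $\lambda_\ell$, so the lemma applies if $2n<L-1$. The Jacobian of $(s_2,\dots,s_L)\mapsto x$ is bounded. Hence, both $\mathrm L^1$ lower bounds transfer to the original variables, on any nondegenerate box.

For the upper bound, it is enough to treat $n=L-2$, since extra states can be given $\gamma_\ell=0$. Choose $\alpha_\ell>0$ linearly independent over $\mathbb Q$, and set $\gamma_\ell=\alpha_\ell$. Then
\[
\kappa=\sum_{\ell=1}^n\nu(e^{-\alpha_\ell\Delta}),\qquad\nu(\lambda)=\big((1-\lambda)\lambda^{k-1}\big)_{k=2}^L.
\]
A homogeneous polynomial that vanishes on these directions vanishes on the image of the map $(z,\lambda)\mapsto z\sum_\ell\nu(\lambda_\ell)$ from $\R^{n+1}$ to itself. By Lemma~\ref{lem.span} and the ridge criterion, it remains to show that the Jacobian of this map is nonsingular somewhere.

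Suppose not. Then, for any distinct $\lambda_1,\dots,\lambda_n$, there is a unit vector $v$ such that the polynomial $f=v\cdot\nu$ satisfies $\sum_\ell f(\lambda_\ell)=0$ and $f'(\lambda_\ell)=0$ for all $\ell$. Let all $\lambda_\ell\to2$, and pass to a convergent subsequence of the vectors $v$. The limit is a nonzero polynomial of degree at most $n+2$. It has a zero of order at least $n+1$ at $2$, and it vanishes at $0$ and $1$. This is impossible.

\textbf{Proof of Part II.} An S4D channel outputs $\kappa\cdot s$, where
\[
\kappa_k=\operatorname{Re}\sum_{\ell=1}^ng_\ell\lambda_\ell^{k-1},\qquad\lambda_\ell=e^{a_\ell\Delta},\qquad\bA=\diag(a_1,\dots,a_n),
\]
for some $g\in\C^n$. This is a polynomial in $4n$ real variables, and its image is closed under scaling. If $\Delta$ is frozen, then $\lambda$ is common to all channels and only $2n$ variables remain. Lemma~\ref{lem.ridge} with $D=L$ gives both lower bounds.

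If all $\operatorname{Re}a_\ell<0$, each channel can realize any $g\in\C^n$. As in Lemma~\ref{lem.span}, the closure of the models contains the span of the corresponding ridge functions. Suppose that $4n\ge L$, and choose $a_1,\dots,a_n,\bar a_1,\dots,\bar a_n$ linearly independent over $\mathbb Q$. Let $P$ be a polynomial that vanishes on all directions. In the identity $P(\kappa)=0$, we may treat $g$ and $\bar g$ as independent variables and then, by the fact above, also $\lambda$ and $\bar\lambda$. So $P$ vanishes on the image of
\[
\C^{2n}\times\C^{2n}\ni(g,\lambda)\longmapsto\Big(\sum_{\ell=1}^{2n}g_\ell\lambda_\ell^{k-1}\Big)_{k=1}^L.
\]
Take nonzero $g_\ell$ and distinct $\lambda_\ell$. A left null vector of the Jacobian lists the coefficients of a polynomial of degree less than $L$ with $2n$ double zeros, so it is zero. The image therefore contains an open set, and $P=0$.

Finally, suppose that $\Delta$ is frozen and $2n\ge L$. Choose a stable $\bA$ for which the $2n$ numbers $\lambda_\ell,\bar\lambda_\ell$ are distinct. A real vector orthogonal to all directions gives a polynomial of degree less than $L$ with these $2n$ zeros, so it is zero. The directions form a linear space, and hence they fill $\R^L$.
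\end{proof}

\subsection{Proof of Theorem~\ref{thm.selective}}

By the Hahn--Banach theorem, we must show that a signed measure $\mu$ that annihilates all models is zero. The resulting identities are analytic in the channel parameters, so we may continue them to complex values. The models themselves remain real. The first lemma continues the bias around the branch points of softplus.

\begin{lem}\label{lem.monodromy}
Let $\omega\ne0$, let $J$ be a union of disjoint compact intervals $J_1,\dots,J_p$ (single points are allowed), and let $\mu$ be a finite signed measure on $J^L$. Let $H:J^L\times\C^L\to\C$ be continuous, and entire in its second argument. Suppose that
\[
\int H\big(s,(\Delta_k)_{k=1}^L\big)\,d\mu(s)=0\qquad\text{for all }b\in\R.
\]
Then the same identity holds with $\Delta_k+2\pi\ii\,\nu(s_k)$ in place of $\Delta_k$, for every $\nu:J\to\mathbb Z$ that is constant on each $J_j$.
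\end{lem}

\begin{proof}
With $t=e^b$, we have $\Delta_k=\log(1+te^{\omega s_k})$. The sets $\Sigma_j=\{-e^{-\omega x}:x\in J_j\}$ are disjoint compact segments of the negative axis. Given $t_0>0$, choose a loop based at $t_0$ that avoids these segments and winds $\nu(J_j)$ times around $\Sigma_j$. Continue $\Delta_k$ along the loop by integrating $dt/(t+e^{-\omega s_k})$. At the end, it has increased by $2\pi\ii\,\nu(s_k)$.

Cover the loop by a finite chain of discs that avoid the segments, the first centered at $t_0$. On each disc, the continued branch is holomorphic in $t$ and jointly continuous in $(s,t)$, so the integral of $H$ is holomorphic in $t$. It vanishes on the first disc, and therefore on all of them.
\end{proof}

The second lemma separates monomials by their multinomial coefficients. For $\beta\in\mathbb Z_{\ge0}^L$, write $|\beta|=\sum_k\beta_k$, $\beta!=\prod_k\beta_k!$, $c^\beta=\prod_kc_k^{\beta_k}$, and $\wt(\beta)=\sum_kk\beta_k$. Let $\mathcal P_r$ be the set of nondecreasing $\beta$ with $|\beta|=r$.

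\begin{lem}\label{lem.factorial}
Fix $r\ge1$. For all sufficiently large $N$, the vectors
\[
\left(\frac1{(a\beta)!\,((N-a)\beta)!}\right)_{a=1}^{N-1},\qquad\beta\in\mathcal P_r,
\]
are linearly independent.
\end{lem}

\begin{proof}
Multiply the entry indexed by $(a,\beta)$ by $N^{-ar}(N\beta)!$, which only rescales rows and columns. For fixed $a$, as $N\to\infty$, this entry tends to
\[
\eta_\beta(a)=\prod_{k:\,\beta_k>0}\frac{\beta_k^{a\beta_k}}{(a\beta_k)!}.
\]
It suffices to show that the sequences $\eta_\beta$ are linearly independent, because a nonzero maximal minor of the limit stays nonzero for large $N$. We have
\[
\frac{\eta_\beta(a)}{\eta_\beta(a+1)}=q_\beta(a),\qquad q_\beta(a)=\prod_{k=1}^L\prod_{j=1}^{\beta_k}\Big(a+\frac j{\beta_k}\Big).
\]
The monic polynomial $q_\beta$ has all its roots in $[-1,0)$. It determines $\beta$: the root closest to zero is $-1/\beta_L$, and we can remove the factors belonging to $\beta_L$ and repeat.

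Suppose that $\sum_\beta R_\beta(a)\eta_\beta(a)=0$ for all large $a$, with nonzero rational functions $R_\beta$ and as few terms as possible. There are at least two terms. Replacing $a$ by $a+1$ gives a second relation, with coefficients $R_\beta(a+1)/q_\beta(a)$. By minimality, it is a rational multiple of the first. So, for two of its indices $\beta\ne\beta'$ and $R=R_\beta/R_{\beta'}$,
\[
\frac{q_\beta(a)}{q_{\beta'}(a)}=\frac{R(a+1)}{R(a)}.
\]
On each coset $x+\mathbb Z$, the right side has as many zeros as poles, counted with multiplicity. The left side can have a zero or a pole at no more than one point of the coset. It therefore has none, and $q_\beta=q_{\beta'}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.selective}]
Set every $\gamma_\ell=1$, and define
\[
E(\alpha,\rho)=\sum_{k=1}^Lc_k\,\rho^k\,e^{-\alpha T_k}.
\]
On $Q$, equations~\eqref{eq.form} and~\eqref{eq.F} give $\Phi_b=\sum_\ell(1-E(\alpha_\ell,1))/\alpha_\ell$.

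\textbf{Proof of Part I.} Let $\mu$ be a finite signed measure on the box that annihilates all models. By Lemma~\ref{lem.span}, $\int E(\alpha,1)^r\,d\mu=0$ for all $b$ and all integers $r\ge0$. Apply Lemma~\ref{lem.monodromy} to the intervals $I_1,\dots,I_{L-1},\{1\}$. Each position has its own interval, so
\[
\int\Big(\sum_{k=1}^Lc_k\,\zeta_1\cdots\zeta_k\,e^{-\alpha T_k}\Big)^rd\mu=0
\]
for all $\zeta_1,\dots,\zeta_L$ in the set $e^{2\pi\ii\alpha\mathbb Z}$. This set is infinite because $\alpha$ is irrational. The left side is a polynomial in $\zeta$, so it vanishes for all $\zeta\in\C^L$.

Let $b\to-\infty$, so that $T_k\to0$ uniformly. We obtain $\int(v\cdot c)^r\,d\mu=0$ for every $v$ with nonzero entries. Comparing coefficients in $v$ shows that $\mu$ annihilates all polynomials in $c$. These are dense by the Stone--Weierstrass theorem, and so $\mu=0$.

\textbf{Proof of Part II.} Every continuous functional on $\mathrm L^p(Q)$, or on $C(K)$ for a compact $K\subset Q^\circ$, is given by a finite signed measure concentrated on $Q^\circ$. Let $\mu$ be such a measure that annihilates all models. We show that $\mu=0$ in four steps.

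\textbf{Step 1: Continue the parameters.} We claim that
\begin{equation}\label{eq.continued}
\int\big(\alpha_2E(\alpha_1,\rho_1)+\alpha_1E(\alpha_2,\rho_2)\big)^R\,d\mu=0
\end{equation}
for all integers $R\ge0$, all $b\in\R$, and all $\alpha_1,\alpha_2,\rho_1,\rho_2\in\C$. For $\alpha_1,\alpha_2>0$ and $\rho_1=\rho_2=1$, this follows from Lemma~\ref{lem.span}. Lemma~\ref{lem.monodromy} with $J=[0,1]$ replaces $T_k$ by $T_k+2\pi\ii\nu k$, and so it extends the identity to $\rho_\ell=e^{-2\pi\ii\nu\alpha_\ell}$ for $\nu\in\mathbb Z$.

If $1,\alpha_1,\alpha_2$ are linearly independent over $\mathbb Q$, these pairs $(\rho_1,\rho_2)$ are dense in the torus by Kronecker's theorem. The left side of~\eqref{eq.continued} is a polynomial in $(\rho_1,\rho_2)$, so it then vanishes on $\C^2$. By continuity, this holds for all positive $\alpha_1,\alpha_2$. The left side is entire in $(\alpha_1,\alpha_2)$, which proves the claim.

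\textbf{Step 2: Choose a bias without resonances.} Fix $s\in Q^\circ$. The derivatives of $\Delta_1,\dots,\Delta_L$ with respect to $t=e^b$ are $1/(t+e^{-\omega s_k})$. They have distinct poles, because $\omega\neq0$ and the entries of $s$ are distinct. Every nontrivial integer combination of $T_1,\dots,T_L$ is therefore a nonzero real analytic function of $b$, and it has at most countably many zeros. By Fubini's theorem, we can fix one $b$ such that $T_1,\dots,T_L$ are linearly independent over $\mathbb Q$ for $|\mu|$-almost every $s$.

\textbf{Step 3: Average over opposite frequencies.} Let $r\ge1$, let $N$ be a prime, let $1\le a<N$, and put $a'=N-a$. In~\eqref{eq.continued}, take
\[
R=Nr,\qquad\alpha_1=\ii\xi a',\qquad\alpha_2=-\ii\xi a,\qquad\rho_1=\rho_2=\rho,
\]
where $\xi>0$. After division by $R!\,(\ii\xi)^R$, the multinomial theorem gives
\[
\sum_{|\beta'|+|\beta''|=R}\frac{(-a)^{|\beta'|}\,(a')^{|\beta''|}}{\beta'!\,\beta''!}\,\rho^{\wt(\beta'+\beta'')}\int c^{\beta'+\beta''}\,e^{-\ii\xi(a'\beta'-a\beta'')\cdot T}\,d\mu=0,
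\]
where $T=(T_1,\dots,T_L)$. Average this identity over $\xi\in(0,\Lambda)$ and let $\Lambda\to\infty$. By Step~2 and dominated convergence, only the terms with $a'\beta'=a\beta''$ remain. Since $a$ and $a'$ are coprime, these are the terms with $\beta'=a\beta$ and $\beta''=a'\beta$ for some $\beta$ with $|\beta|=r$. They share the nonzero factor $(-a)^{ar}(a')^{a'r}$. The coefficient of $\rho^{Nj}$ now yields
\begin{equation}\label{eq.resonant}
\sum_{|\beta|=r,\ \wt(\beta)=j}\frac1{(a\beta)!\,((N-a)\beta)!}\int c^{N\beta}\,d\mu=0,\qquad1\le a<N,
\end{equation}
for every $j$.

\textbf{Step 4: Isolate the monomials.} Fix $\beta^*\in\mathcal P_r$ and set $j=\wt(\beta^*)$. The factorials in~\eqref{eq.resonant} depend only on the nondecreasing rearrangement of $\beta$, so we group the terms by this rearrangement. By Lemma~\ref{lem.factorial}, for large $N$ the integrals in each group sum to zero. The group of $\beta^*$ has only one member, since every other rearrangement of $\beta^*$ has a strictly smaller weight. Hence,
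\[
\int\big(c^{\beta^*}\big)^N\,d\mu=0\qquad\text{for all sufficiently large primes }N.
\]

M\"untz's theorem~\cite{be} states that $1$ and the powers $y^{N_j}$ span a dense subspace of $C[0,1]$ whenever the $N_j$ are distinct positive integers with $\sum_j1/N_j=\infty$. The large primes satisfy this condition. The function $y$ vanishes at zero, so it is a uniform limit on $[0,1]$ of combinations of these prime powers without a constant term. All of these functions are odd, so the convergence is uniform on $[-1,1]$. As $|c^{\beta^*}|\le1$, we conclude that $\int c^{\beta^*}d\mu=0$. This also holds for $\beta^*=0$, by~\eqref{eq.continued} with $R=0$.

Finally, set $Y_k=c_kc_{k+1}\cdots c_L$. The monomials in $Y=(Y_1,\dots,Y_L)$ are exactly the $c^\beta$ with nondecreasing $\beta$. The pushforward of $\mu$ under $Y$ thus has compact support and vanishing moments, so it is zero. On $Q^\circ$, all $c_k$ are nonzero, so $Y$ determines $c$ and hence $s$. For every compact $X\subset Q^\circ$, we therefore have $\mu(X)=\mu(Y^{-1}(Y(X)))=0$. By regularity, $\mu=0$.
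\end{proof}

\end{document}
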